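# From Noise to Commitment: Repeated Distillation in Uniform Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

One round of discrete consistency distillation (DCD) replaces a teacher by a conditional geometric mean of its predictions, and shared-Gaussian and Markov training pairs can give almost the same result. We ask what many rounds compute, and whether the final student can generate in one model call. With Markov pairs, its output is always a product law. With shared-Gaussian pairs, the initial noise can come to determine a latent variable. For separated mixtures of up to $L^c$ bounded product laws on sequences of length $L$, with arbitrary weights, we prove that the one-call output converges to the data in total variation. This remains true if no student may read its own token. The effect has a limit: for every data law on a fixed vocabulary and any number of rounds, the noise predicts a label of min-entropy $H$ with probability at most $\exp(-cH^{3/2}/\sqrt L)$. Random codebooks show that the threshold $H\asymp L^{1/3}$ is sharp. Below it, they require and admit about $\sqrt H$ rounds, up to logarithmic factors. All results concern population optima.

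## 1 Introduction

Consistency models generate in one call by learning a deterministic map from noise to data (Song et al., 2023). Duo's DCD carries this approach to uniform discrete diffusion (Sahoo et al., 2025). It corrupts a sequence at two levels using the same Gaussian noise, fits a student at the noisier level to a teacher at the cleaner one, and repeats with the student as teacher. The student sees only tokens, however, and discrete diffusion has no deterministic flow on tokens. It is therefore unclear whether this procedure learns a generator.

Anonymous (2026) identify the optimum of one round and show that it can depend on its own noisy token even when the teacher is leave-one-out (LOO). Shared noise seems incidental in their binary example: the own-token coefficient is 0.078 for DCD's pair and 0.082 for the ordinary Markov pair. Their analysis sets aside the composition of rounds. Do the two pairs remain alike under composition, and does either lead to the data law?

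A single call draws all positions independently given the input. To generate dependent tokens, the positions must read the same latent choice from the initial noise. We call this *commitment*, and show that it governs the accuracy of the student. We make three contributions.

**Composition (Section 2).** The final student averages the teacher's logits along a Markov chain built from the training pairs. Markov pairs give no commitment, whatever the number of rounds.

**Consistency (Section 3).** Shared-Gaussian pairs give an asymptotically exact one-call sampler for separated mixtures with arbitrary weights. The guarantee survives when every student is constrained to be LOO-invariant.

**Limits (Section 4).** No schedule commits to substantially more than $L^{1/3}$ nats, on any data law. Random codebooks attain this ceiling, and we determine the number of rounds they need up to logarithmic factors.

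## 2 Repeated Distillation without a Deterministic Path

Let $\nu$ be uniform on $[V]$, write $\nu(f)$ for the mean of $f$, and let $X\sim q$ be a sequence in $[V]^L$, with $V,L\ge2$. We index noise by the signal level $\rho\in[0,1]$. Given $X$, the coordinates of $Z_\rho$ are independent with laws $\rho\delta_{X^i}+(1-\rho)\nu$. The initial teacher is the exact LOO head $h^i_\rho(a\mid z)=\mathbb P(X^i=a\mid Z_\rho^{-i}=z^{-i})$, which is Duo's population target (Gourevitch et al., 2026). Appendix A contains the proofs for this section.

### 2.1 Pair laws and rounds

For $\rho<\rho'$, the *Markov pair* obtains $Z_\rho$ by corrupting $Z_{\rho'}$ further. The *shared-Gaussian pair* sets
$$Z^i_\rho=\arg\max_a\{m(\rho)\mathbf 1\{X^i=a\}+\epsilon^i(a)\},$$
with the same independent standard Gaussians at both levels. The increasing function $m:[0,1]\to[0,\infty]$ is calibrated to give the required marginals.

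Each DCD round has one step size and a frozen teacher. The final head at full noise therefore depends on one level of each earlier model. These levels form a *grid* $0=\rho_0<\dots<\rho_R\le1$, where $R$ is the number of rounds. Put $g_R=h_{\rho_R}$ and, for $r=R-1,\dots,0$,
$$g_r^i=\arg\min_g\ \mathbb E\,D_{\rm KL}\big(g(\cdot\mid Z_{\rho_r})\,\|\,g^i_{r+1}(\cdot\mid Z_{\rho_{r+1}})\big).\tag{1}$$
The last round is thus the step from $\rho_0$ to $\rho_1$. In the *LOO-constrained* variant, each minimum is taken over functions of $Z_{\rho_r}^{-i}$.

One reverse step from full noise to zero noise samples directly from the head. Its output law is
$$\hat q=\mathbb E\Big[\bigotimes_i g_0^i(\cdot\mid Z_0)\Big].$$

Let $W_0,\dots,W_R$ be the Markov chain in which each $(W_r,W_{r+1})$ has the law of the training pair $(Z_{\rho_r},Z_{\rho_{r+1}})$.

**Proposition 1 (Composition of rounds).** *For a positive teacher and either pair law,*
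$$g_0^i(a\mid z)\propto\exp\mathbb E\big[\log h^i_{\rho_R}(a\mid W_R)\,\big|\,W_0=z\big].\tag{2}$$
*For Markov pairs, $W_R$ is independent of $W_0$, so $\hat q$ is a product law on every grid.*

The shared-Gaussian path is not Markov in general, so its law can differ from that of $W$. Along the path, the clean endpoint is independent of the initial noise. Along $W$, the two can be strongly dependent.

### 2.2 Mixtures and commitment

Let $q=\sum_{k=1}^Mw_kp_k$, with $M\ge2$, positive weights and product components $p_k=\bigotimes_ip_k^i$. Write $f_k^i=Vp_k^i-1$ and $G_{jk}=L^{-1}\sum_i\nu(f_j^if_k^i)$. We call $q$ a *$(B,\sigma)$-mixture* if
$$B^{-1}\le Vp_k^i(a)\le B,\qquad G_{jj}+G_{kk}-2G_{jk}\ge\sigma>0\quad(j\ne k).\tag{3}$$
A *noisy codebook* is the special case $p_k^i=\theta\delta_{c_k^i}+(1-\theta)\nu$, with $0<\theta<1$ and codewords $c_k\in[V]^L$. Unless stated otherwise, constants $c,C>0$ and $O(\cdot)$ depend only on $B$ and $\sigma$.

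Let $K$ be the component label and $\pi_\rho(k\mid z)=\mathbb P(K=k\mid Z_\rho=z)$. The label can be decoded reliably above the level
$$\rho_\star=T/\sqrt L,\qquad T^2=(160B/\sigma)\log(ML).\tag{4}$$
We call a grid *complete* if $\rho_R\ge\rho_\star$. Draw $K_R\sim\pi_{\rho_R}(\cdot\mid W_R)$ and define
$$u_k(z)=\mathbb P(K_R=k\mid W_0=z),\qquad \zeta(z)=1-\max_ku_k(z),\qquad\Gamma=1-\mathbb E\zeta(W_0).\tag{5}$$
The *commitment probability* $\Gamma$ is the best chance of predicting the final label from the initial noise.

**Proposition 2 (Commitment governs the output).** *For a $(B,\sigma)$-mixture, a complete grid and either pair law,*
$$c(1-\Gamma)-C\sqrt{\frac{\log M}{L}}\ \le\ d_{\rm TV}(q,\hat q)\ \le\ C\,\mathbb E\min\{1,L\zeta(W_0)\}+CL^{-9}.\tag{6}$$
*If the mixture is a noisy codebook, then also*
$$d_{\rm TV}(q,\hat q)\ge1-2\Gamma-2Me^{-cL}-CL^{-10}.\tag{7}$$

Markov pairs have $\Gamma=\max_kw_k$, the value of a blind guess. From here on, all pairs are shared-Gaussian.

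## 3 How Shared Noise Selects a Component

We first show that fine steps at high noise suffice for one-call generation. The proof is in Appendix B.

**Theorem 3 (One-call consistency).** *Let $q$ be a $(B,\sigma)$-mixture and $L^{-1/2}\le\Delta\le1$. Take a complete grid with $R\le L$ such that $\rho_{r+1}-\rho_r\le\Delta/\sqrt L$ whenever $\rho_r<\rho_\star$. Then*
$$d_{\rm TV}(q,\hat q)\le CM(\Delta\log^2L)^c.\tag{8}$$
*The same bound holds for LOO-constrained distillation.*

The constants do not depend on the weights or the vocabulary size. For fixed $M$, the choice $\Delta=\log^{-3}L$ gives vanishing error with $O(\log^4L)$ rounds. The uniform grid $\rho_r=r/L$ gives vanishing error for $M\le L^{c/3}$. The student recovers the mixture weights and the variation within each component.

**Mechanism.** Put $\tau=\rho\sqrt L$ and define the scores $s_k(z)=L^{-1/2}\sum_if_k^i(z^i)$. Their initial fluctuations have order one. Only about $\sqrt L$ tokens change before the label becomes decodable, so these changes add fluctuations of about $L^{-1/4}$. On a fine grid, the scores approximately follow
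$$\frac{ds}{d\tau}=G\,\operatorname{softmax}\big(\log w+\tau s-\tfrac12\tau^2\operatorname{diag}G\big).\tag{9}$$
This is a probability-flow equation for the Gaussian mixtures $\sum_kw_k\mathcal N(\tau G_{\cdot k},G)$. A deterministic flow thus appears in sums over many positions, although each token evolves randomly.

**Own-token dependence.** Markov pairs can create own-token dependence at intermediate levels (Anonymous, 2026), yet their one-call output is a product law. LOO-constrained students have no such dependence and still satisfy (8). On these mixtures, one-call accuracy comes from the pair law.

## 4 How Much the Noise Can Decide

The initial noise contains $L\log V$ nats. We now show that DCD can commit to only a vanishing fraction of this amount, and then count the rounds it needs. Proofs are in Appendices C and D.

### 4.1 An entropy ceiling for every data law

**Theorem 4 (Entropy ceiling).** *Let $q$ be any law on $[V]^L$, let $0<H\le L$, and take any grid with $\rho_R\ge\sqrt{H/(8VL)}$. Let $J$ be a discrete function of $W_R$ and independent randomness, with $\mathbb P(J=j)\le e^{-H}$ for all $j$. Then*
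$$\mathbb E\max_j\mathbb P(J=j\mid W_0)\le\exp\Big(-\frac{H^{3/2}}{400\,V^{5/2}\sqrt L}\Big).\tag{10}$$

Take $J=K_R$ and $H=\log(1/\max_kw_k)$, with $V,B,\sigma$ fixed and $\log M=o(L)$. If $H/L^{1/3}\to\infty$, then $\Gamma\to0$ on every complete grid. By Proposition 2, the error then stays bounded away from zero, and it tends to one for noisy codebooks.

**Mechanism.** A label with $H$ nats cannot be decoded until $\rho$ has order $\sqrt{H/L}$. Before then, the chain randomizes a fraction of order $\rho$ of the tokens. By hypercontractivity, such a label survives this perturbation with probability at most $e^{-c\rho H}$.

### 4.2 Fine versus coarse rounds

Let $v(\rho)=\mathbb E\max_{j\ne K}\pi_\rho(j\mid Z_\rho)$ be the expected posterior weight of the best wrong label.

**Proposition 5 (Gain from each round).** *For every $(B,\sigma)$-mixture and every grid,*
$$\Gamma\le\max_kw_k+\sum_{r=1}^Rv(\rho_r).\tag{11}$$
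*In particular, $\Gamma\le\max_kw_k+RL^{-10}$ if $\rho_1\ge\rho_\star$.*

One coarse final round therefore removes commitment at full noise, however fine the earlier rounds were. This bears on DCD's schedule, which doubles the step after each round (Sahoo et al., 2025). Under a linear noise schedule, doubling gives $\rho_1\ge\rho_R/2$, so the conclusion applies whenever $\rho_R\ge2\rho_\star$. Theorem 3 instead places the fine rounds last.

### 4.3 Sharp thresholds for random codebooks

Fix $V$ and $\theta$. Consider the noisy codebook with $M=e^H$ equal weights and independent uniform codewords. If $H=o(L)$, it satisfies (3) with probability tending to one, for $B=\max\{V,(1-\theta)^{-1}\}$ and $\sigma=\theta^2(V-1)$. Grids are chosen independently of the codewords, and limits are in probability over the codewords.

**Theorem 6 (Capacity and number of rounds).** *Suppose $\log^2L\le H=o(L)$.*

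*(a) If $H=o(L^{1/3})$, there is a grid with $\rho_R=1$ and $R=O(\sqrt H\log^2L)$ on which $\Gamma\to1$. If $H=o(L^{1/3}/\log^{2/3}L)$, then also $d_{\rm TV}(q,\hat q)\to0$.*

*(b) If $H/L^{1/3}\to\infty$, or if $R=o(\sqrt H/\log H)$, then $\Gamma\to0$ and $d_{\rm TV}(q,\hat q)\to1$ along every sequence of complete grids.*

Thus, for $H=L^a$ with $0<a<1$ and a budget of $L^b$ rounds, the best error tends to zero when $a<1/3$ and $b>a/2$. It tends to one when $a>1/3$ or $b<a/2$.

## 5 Related Work

**Targets of discrete consistency training.** Proposition 1 iterates the one-round formula of Anonymous (2026, Theorem 1). Amin et al. (2026) show that anchored consistency along Markov posterior bridges recovers the token posteriors, and note that this leaves the one-step factorization barrier in place. Our Markov-pair statement is its counterpart for (1). Chen et al. (2026) observe that each shared-Gaussian coordinate jumps at most once. They identify the optimal predictor given the whole noisier path, and treat the restriction to the current state as an approximation. In our analysis, that restriction creates the chain $W$ and makes one-call generation possible. We know of no earlier convergence theorem or capacity bound for the output of multi-round DCD.

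**Flows and few-step sampling.** In continuous space, consistency training with shared noise approaches probability-flow distillation as the step shrinks (Song et al., 2023). Replacing an interpolation by a Markov process with the same marginals underlies rectified flow (Liu et al., 2023). Our chain $W$ is a finite-step, unfactorized version of the discrete flows of Campbell et al. (2024) and Gat et al. (2024). Other methods obtain dependence from an added latent variable (Hayakawa et al., 2025) or by rectifying the coupling (Yoo et al., 2025).

**Critical windows and noise stability.** Random codebooks have a narrow decoding window (Biroli et al., 2024; Chen & Wang, 2026). Chen and Wang use it to count score queries at sampling time when $\log M=\Theta(L)$. Our grid in Theorem 6 also concentrates on that window, but we count training rounds for a single sampling call. Theorem 4 adapts the hypercontractive argument that Bogdanov and Mossel (2011) use to limit common randomness from product sources; see also Ahlswede and Gács (1976). Here the marginals need not be products, and the transitions depend on the data law.

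## 6 Discussion and Conclusion

Two pair laws that look alike after one round behave very differently under composition. Shared noise can produce an accurate one-call sampler without own-token dependence, provided the last rounds are fine. Its capacity for commitment has order $L^{1/3}$ nats.

Our bounds concern population optima and a single call at full noise, so they do not limit samplers that make several calls. Theorem 4 is informative for long sequences over a fixed vocabulary and gives no useful bound at Duo's actual $V$ and $L$. For arbitrary separated mixtures, the range between $M=L^c$ and $\log M=L^{1/3}$ remains open. A natural next question is how the capacity grows with the number of sampling calls.

## A Composition and the Output Law

### A.1 Proof of Proposition 1

Conditional on $Z_{\rho_r}=z$, the loss in (1) equals $D_{\rm KL}(g\,\|\,g_*)$ plus a constant, where
$$g_*(a)\propto\exp\mathbb E[\log g^i_{r+1}(a\mid Z_{\rho_{r+1}})\mid Z_{\rho_r}=z].$$
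Hence $g_r^i(\cdot\mid z)=g_*$. Normalizing constants contribute terms independent of $a$, so iteration gives (2). For LOO-constrained students, the same argument gives (2) with the chain built from the pairs $(Z^{-i}_{\rho_r},Z^{-i}_{\rho_{r+1}})$.

For Markov pairs, $W$ is the forward corruption process read backwards. Its state at full noise is independent of all its other states. □

### A.2 The shared-Gaussian transition

Fix a coordinate with clean token $x$, and write $Z,Z'$ for its values at levels $\rho<\rho'$. Raising the signal can change the argmax only to $x$. For $a\ne x$, the marginals therefore force $\mathbb P(Z=a,Z'=x\mid x)=(\rho'-\rho)/V$. Equivalently,
$$Z'=x\ \text{ with probability }\frac{\rho'-\rho}{1-\rho},\quad\text{and otherwise }Z'=Z.\tag{12}$$

In a mixture, condition on $K=k$. The coordinate pairs are independent, and $\mathbb P(Z=a\mid k)=(1+\rho f_k^i(a))/V$. For $b\ne a$, we have $\mathbb P(Z=a,Z'=b\mid k)=(\rho'-\rho)p_k^i(b)/V$.

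We can thus generate step $r$ of $W$ as follows. Draw $K_r\sim\pi_{\rho_r}(\cdot\mid W_r)$, and then independently redraw each coordinate from $p^i_{K_r}$ with probability
$$\frac{\rho_{r+1}-\rho_r}{1+\rho_rf^i_{K_r}(W_r^i)}\le B(\rho_{r+1}-\rho_r).\tag{13}$$
The triple $(K_r,W_r,W_{r+1})$ has the law of $(K,Z_{\rho_r},Z_{\rho_{r+1}})$.

Throughout, $|f_k^i|\le B$ and $1+\rho f_k^i\in[B^{-1},B]$. Also $\sigma\le2B$, so $T^2\ge80\log(ML)$.

### A.3 Decoding the label

Write $\tau=\rho\sqrt L$ and $q_{\rho,k}(z)=V^{-L}\prod_i(1+\rho f_k^i(z^i))$. Since $(\sqrt x-\sqrt y)^2\ge(x-y)^2/(4B)$ on $[0,B]$,
$$\nu\Big(\sqrt{(1+\rho f_j^i)(1+\rho f_k^i)}\Big)\le1-\frac{\rho^2}{8B}\nu\big((f_j^i-f_k^i)^2\big).\tag{14}$$
Thus $\sum_z\sqrt{q_{\rho,j}q_{\rho,k}}\le e^{-\sigma\tau^2/(8B)}$ for $j\ne k$. Using $xy/(x+y)\le\sqrt{xy}$ and $(\sum_k\sqrt{w_k})^2\le M$, we obtain
$$\operatorname{err}(\rho):=\mathbb E[1-\pi_\rho(K\mid Z_\rho)]\le Me^{-\sigma\tau^2/(8B)}.\tag{15}$$
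Markov's inequality, applied to square roots of likelihood ratios, also gives
$$\mathbb P\Big(\min_{j\ne K}\log\frac{q_{\rho,K}(Z_\rho)}{q_{\rho,j}(Z_\rho)}<2\Big)\le3Me^{-\sigma\tau^2/(8B)}.\tag{16}$$
The construction above gives $\mathbb P(K_{r+1}\ne K_r)=\operatorname{err}(\rho_{r+1})$. For $\rho\ge\rho_\star$ we have $\operatorname{err}(\rho)\le L^{-10}$, even if the separation is only $\sigma/2$.

### A.4 Proof of Proposition 2

Put $\phi_k^i=\log(Vp_k^i)$. The teacher equals $\sum_k\pi^{-i}(k)p_k^i$, where the posterior without coordinate $i$ satisfies $\pi^{-i}(k)\le B^2\pi(k)$. Consequently $|\log(Vh^i)-\phi_k^i|\le B^4(1-\pi(k))$ for every $k$. Taking $k=K_R$ in (2) yields
$$g_0^i(a\mid z)\propto\exp\big\{\bar\phi^i(a)+O(\bar e(z))\big\},\qquad\bar\phi^i=\sum_ku_k(z)\phi_k^i.\tag{17}$$
Here $\bar e(z)=\mathbb E[1-\pi_{\rho_R}(K_R\mid W_R)\mid W_0=z]$ has mean at most $L^{-10}$. Write $P_z=\bigotimes_ig_0^i(\cdot\mid z)$.

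**Upper bound.** Let $k(z)$ maximize $u_k(z)$. By (17), $d_{\rm TV}(P_z,p_{k(z)})\le CL(\zeta(z)+\bar e(z))$. The law of $k(W_0)$ is within $\mathbb E\zeta(W_0)$ of $w$, because $K_R\sim w$. Averaging proves the upper bound.

**Lower bounds.** For a product law $P$, define $\Phi(P)=L^{-1}\sum_iD_{\rm KL}(\nu\,\|\,P^i)$. If $P^i\propto e^{\phi}$, its summand is $\log\nu(e^\phi)-\nu(\phi)$. Jensen's inequality gives
$$\nu(e^{\bar\phi^i})\le\sum_{j,k}u_ju_k\,\nu\big(e^{(\phi_j^i+\phi_k^i)/2}\big).$$
Apply (14) at $\rho=1$ and use $\sum_{j\ne k}u_ju_k\ge\zeta$. This gives
$$\Phi(P_z)\le\sum_ku_k(z)\Phi(p_k)-\frac{\sigma}{8B}\zeta(z)+C\bar e(z).\tag{18}$$

To detect this deficit from a sample, set
$$\psi_k(x)=\Phi(p_k)+1-\frac1L\sum_i\frac1{Vp_k^i(x^i)},\qquad\Psi=\max_k\psi_k.$$
The inequality $1-t\le-\log t$ gives $\mathbb E_P\psi_k\le\Phi(P)$, with equality at $P=p_k$. Hence $\mathbb E_q\Psi\ge\sum_kw_k\Phi(p_k)$. Hoeffding's maximal inequality gives $\mathbb E_{P_z}\Psi\le\Phi(P_z)+B\sqrt{(\log M)/L}$. Average (18), using $\mathbb Eu_k(W_0)=w_k$ and $|\Psi|\le2B$, to obtain (6).

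For a noisy codebook, all $\Phi(p_k)$ have a common value $\Phi_0$. Let $\mathcal A=\{\Psi\ge\Phi_0-\sigma/(64B)\}$. Hoeffding's inequality gives $q(\mathcal A)\ge1-e^{-cL}$. It also gives $P_z(\mathcal A)\le Me^{-cL}$ whenever $\zeta(z)\ge1/2$ and the last term of (18) is at most $\sigma/(32B)$. These conditions fail with probability at most $2\Gamma+CL^{-10}$, which proves (7). □

## B Score Dynamics and Consistency

### B.1 Linearizing the chain

Write $\tau_r=\rho_r\sqrt L$, $\Delta_r=\tau_{r+1}-\tau_r$ and $s_j(r)=s_j(W_r)$. Put $\ell_j(r)=\sum_i\log(1+\rho_rf_j^i(W_r^i))$, so the posterior at step $r$ is $\pi_r(j)\propto w_je^{\ell_j(r)}$.

Call $z$ *regular* if, for all $j$,
$$|s_j(z)|\le BT,\qquad\Big|\frac1L\sum_if_j^i(z^i)^2-G_{jj}\Big|\le\frac{B^2T}{\sqrt L}.$$
By Hoeffding's inequality, $W_0$ is regular with probability at least $1-4Me^{-2T^2}\ge1-L^{-10}$.

**Lemma 7 (Score dynamics).** *Suppose $\tau_n\le2T$. Condition on a regular $W_0=z$ and on $K_0$. With probability at least $1-L^{-10}$, for all $j$ and $r\le n$,*
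$$\ell_j(r)=\tau_rs_j(r)-\tfrac12\tau_r^2G_{jj}+O(T^3/\sqrt L),\tag{19}$$
$$s_j(r)=s_j(z)+\sum_{t<r}\Delta_tG_{jK_t}+N_j(r)+O(T^2/\sqrt L).\tag{20}$$
*The processes $N_j$ are martingales satisfying*
$$\mathbb P\big(\max_{r\le n}|N_j(r)|\ge x\big)\le2\exp\big(-cx^2\sqrt L/(T+x)\big).\tag{21}$$

*Proof.* Let $Q$ count the redraws before step $n$. By (13), $\mathbb Ee^Q\le\exp(2(e-1)BT\sqrt L)$. Hence $Q\le6BT\sqrt L$ with the stated probability. On this event, every $W_r$ with $r\le n$ satisfies the regularity bounds with larger constants. A second-order expansion of the logarithm gives (19).

Given the past and $K_r=k$, the mean increment of $s_j$ is
$$\frac{\Delta_r}{L}\sum_i\frac{\nu(f_j^if_k^i)-f_j^i(W_r^i)}{1+\rho_rf_k^i(W_r^i)}=\Delta_r\Big(G_{jk}-\frac{s_j(r)}{\sqrt L}+O(\rho_r)\Big).$$
Let $N_j$ be the sum of the centered increments. Summation gives (20).

Reveal coordinates one at a time within each step. The martingale increments are bounded by $b=2B/\sqrt L$, and the total predictable variance is at most $v=2B^3T/\sqrt L$. Freedman's (1975) inequality bounds the probability in (21) by $2\exp(-x^2/(2v+2bx/3))$. □

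### B.2 Proof of Theorem 3

Put $\varepsilon=\sqrt\Delta\log L$. We may assume that $M\le L$ and that $\varepsilon$ is below a small constant, since (8) is otherwise trivial. In particular, $L$ is large and $T=O(\sqrt{\log L})$. Let $n$ be the first index with $\tau_n\ge T$, so $\tau_n\le2T$.

Call a sequence $(s(r),\ell(r))_{r\le n}$ a *$z$-track* if, for all $j$ and $r$, with $\pi_r(j)\propto w_je^{\ell_j(r)}$,
$$\Big|s_j(r)-s_j(z)-\sum_{t<r}\Delta_t(G\pi_t)_j\Big|\le C_0\varepsilon,\qquad\big|\ell_j(r)-\tau_rs_j(r)+\tfrac12\tau_r^2G_{jj}\big|\le C_0\varepsilon.\tag{22}$$
For a suitable $C_0$, the chain started at a regular $z$ produces a $z$-track with probability $1-O(L^{-10})$. This follows from Lemma 7 and Azuma's inequality for $\sum_t\Delta_t(G_{jK_t}-(G\pi_t)_j)$, using $\sum_{t<n}\Delta_t^2\le2T\Delta$ and a union bound over $j$.

**Tracks stay close initially.** For two $z$-tracks, put $D_r=\|s(r)-s'(r)\|_\infty$. We have
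$$\|\pi_r-\pi'_r\|_1\le2\|\ell(r)-\ell'(r)\|_\infty\le2\tau_rD_r+C\varepsilon.$$
Hence $D_r\le C\varepsilon(1+\tau_r)+C\sum_{t<r}\Delta_t\tau_tD_t$. By the discrete Gronwall inequality, there is $C_1\ge1$ such that
$$\|\ell(r)-\ell'(r)\|_\infty\le C_1\varepsilon e^{C_1\tau_r^2}.$$
Let $m$ be the last index with $C_1\tau_m^2\le\frac12\log(1/\varepsilon)$. Then $\tau_m\le T/2$ and $\tau_m^2\asymp\log(1/\varepsilon)$. At step $m$, the vectors $\ell$ of any two $z$-tracks differ by at most $C_1\sqrt\varepsilon$.

**A leading label persists.** Put $a=\sigma/(128B^2)$. Call a regular $z$ *good* if some $z$-track and some label $k=k(z)$ satisfy
$$\pi_m(k)\ge1-a,\qquad\ell_k(m)-\ell_j(m)\ge2\quad(j\ne k).$$
The chain has exact marginals, so (15) and (16) at step $m$ give
$$\mathbb P(W_0\text{ is not good})\le CM\varepsilon^c.\tag{23}$$

Fix a good $z$ and any $z$-track. Define
$$\Omega_r=\sum_{j\ne k}\frac{\pi_r(j)}{\pi_r(k)},\qquad b_j(r)=s_k(r)-s_j(r)-\tfrac12\tau_r(G_{kk}-G_{jj}).$$
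Then $\ell_k(r)-\ell_j(r)=\tau_rb_j(r)+O(\varepsilon)$. Closeness at step $m$ gives $\Omega_m\le4a$ and $\tau_mb_j(m)\ge1$. We prove by induction that
$$\Omega_r\le8a\exp\big(-\sigma\tau_r(\tau_r-\tau_m)/4\big),\qquad m\le r\le n.\tag{24}$$

If (24) holds for $m\le t<r$, then at those steps
$$(G\pi_t)_k-(G\pi_t)_j-\tfrac12(G_{kk}-G_{jj})\ge\sigma/2-4B^2\cdot8a=\sigma/4.$$
By (22), $b_j(r)\ge b_j(m)-C\varepsilon+\sigma(\tau_r-\tau_m)/4$. Since $b_j(m)\ge1/\tau_m\ge C\varepsilon$ and $\tau_r\ge\tau_m$,
$$\ell_k(r)-\ell_j(r)\ge\ell_k(m)-\ell_j(m)+\sigma\tau_r(\tau_r-\tau_m)/4-C\varepsilon(1+\tau_m).$$
For small $\varepsilon$, we have $C\varepsilon(1+\tau_m)\le\log2$, which proves (24).

In particular, $\Omega_n\le e^{-\sigma T^2/8}\le L^{-10}$ on every $z$-track. The label changes after step $n$ with probability at most $RL^{-10}$. Therefore
$$\mathbb P\big(W_0\text{ is good},\ K_R\ne k(W_0)\big)\le CL^{-9}.\tag{25}$$
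Equations (6), (23) and (25) prove (8).

**LOO-constrained students.** For each $i$, form a mixture $q^{(i)}$ by replacing every $p_k^i$ with $\nu$. Its posterior is $\pi^{-i}$. Its chain, with coordinate $i$ deleted, is the one that computes the constrained head in Appendix A.1. The teacher is still $\sum_k\pi^{-i}(k)p_k^i$. Hence (17) holds for this head, with the original $\phi_k^i$ and with $u,\bar e$ computed from $q^{(i)}$.

The modified mixture has separation at least $\sigma/2$. Its initial scores differ from the original ones by $O(L^{-1/2})$, and its Gram matrix differs entrywise by $O(L^{-1})$. With $C_0$ chosen large enough, its chain therefore also produces $W_0$-tracks in the sense of (22), with probability $1-O(L^{-10})$.

Thus (25) holds for each modified chain, with the same good set and the same $k(z)$. Sum the coordinate errors from (17). On the good set, the constrained output differs from $p_{k(W_0)}$ by at most $CL^{-8}$ in expected total variation. By (23) and (25), the law of $k(W_0)$, extended arbitrarily off the good set, is within $CM\varepsilon^c$ of $w$. □

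## C Limits on Commitment

### C.1 Proof of Theorem 4

Put $\bar\rho=\sqrt{H/(8VL)}\le1/4$. Consider a step from $\rho<\bar\rho$ to any $\rho'>\rho$, with pair $(Z,Z')$. Set $\eta=(\rho'-\rho)/(8V^2)$ and $p=2/(1+\eta)$. A subscript $x$ on a norm denotes conditioning on $X=x$.

**Hypercontractivity given the clean sequence.** We claim that every $F\ge0$ satisfies
$$\big\|\mathbb E[F(Z)\mid Z',X=x]\big\|_{2,x}\le\|F(Z)\|_{p,x}.\tag{26}$$
The coordinate pairs are conditionally independent. Bounds from $L^p$ to $L^2$ with $p\le2$ tensorize by Minkowski's inequality, so it suffices to treat one coordinate.

Let $\mu,\mu'$ be the laws of $Z,Z'$ given the clean token $x$. Keep only the contribution of $Z'=x$ to the conditional variance. By (12),
$$\mathbb E\operatorname{Var}(F(Z)\mid Z')\ge\frac{\mu(x)}{\mu'(x)}\,\frac{\rho'-\rho}{1-\rho}\sum_a\mu(a)(F(a)-F(x))^2\ge\frac{\rho'-\rho}{V}\operatorname{Var}_\mu F.$$
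Write $\operatorname{Ent}_\mu(Y)=\mu(Y\log Y)-\mu(Y)\log\mu(Y)$. Since $\min_a\mu(a)\ge1/(2V)$,
$$\operatorname{Ent}_\mu(F^2)\le\frac{\operatorname{Var}_\mu(F^2)}{\|F\|_2^2}\le\frac{4\|F\|_\infty^2}{\|F\|_2^2}\operatorname{Var}_\mu F\le8V\operatorname{Var}_\mu F.$$
Finally, as in Latała and Oleszkiewicz (2000), the map $t\mapsto\|F\|_{1/t}^2$ is convex, with derivative $-2\operatorname{Ent}_\mu(F^2)$ at $t=1/2$. Therefore
$$\|F\|_p^2\ge\|F\|_2^2-\eta\operatorname{Ent}_\mu(F^2)\ge\|F\|_2^2-\mathbb E\operatorname{Var}(F(Z)\mid Z'),$$
which is (26).

**Removing the conditioning.** Fix $j$ with $w=\mathbb P(J=j)>0$, and let $F_r(z)=\mathbb P(J=j\mid W_r=z)$. Norms of $F_r$ are taken at level $\rho_r$. For a step with $\rho_r<\bar\rho$, we have $\|F_r\|_2^2=\mathbb E[F_r(Z)F_{r+1}(Z')]$. Apply (26), the interpolation bound $\|F\|_{p,x}\le\|F\|_{2,x}^{1-\eta}\|F\|_{1,x}^\eta$, and Hölder's inequality in $X$:
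$$\|F_r\|_2^2\le\|F_{r+1}\|_2\,\|F_r\|_2^{1-\eta}\big(\mathbb E\|F_r\|_{1,X}^2\big)^{\eta/2}.\tag{27}$$

At level $\rho=\rho_r$, the chi-squared divergence between the noisy laws of two clean tokens is at most $4V\rho^2$. Convexity of $1/t$ gives
$$\sum_z\frac{\mathbb P(Z=z\mid X=x)^2}{\mathbb P(Z=z)}\le e^{4VL\rho^2}\le e^{H/2}.$$
Also $\|F_r\|_2^2\le w\le e^{-H}$. Cauchy–Schwarz now gives $\|F_r\|_{1,x}\le e^{-H/4}$, so $\mathbb E\|F_r\|_{1,X}^2\le we^{-H/4}$.

**Iteration.** Set $y_r=e^{H/4}\|F_r\|_2^2/w$, which is at most $e^{H/4}$. Inequality (27) becomes $y_r^{1+\eta_r}\le y_{r+1}$, where $\eta_r$ is the value of $\eta$ at step $r$. Over the steps starting below $\bar\rho$, we have $\prod_r(1+\eta_r)\ge1+\bar\rho/(8V^2)$. It follows that
$$\|F_0\|_2^2\le w\exp\big(-H\bar\rho/(64V^2)\big).$$
Sum over $j$ and take a square root. Since $128\sqrt8<400$, this gives (10). □

### C.2 Proof of Proposition 5

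Let $k=k(W_0)$ be any guess. The label $K_0$ is independent of $W_0$, so $\mathbb P(K_0=k)\le\max_jw_j$. If $K_0\ne k=K_R$, then $K_{r-1}\ne k=K_r$ for some $r$. Given the history before $K_r$ is drawn, this event has probability at most $\max_{j\ne K_{r-1}}\pi_r(j)$. Its mean is $v(\rho_r)$, because $(K_{r-1},W_r)$ has the law of $(K,Z_{\rho_r})$. A union bound gives (11). The last claim follows from $v\le\operatorname{err}$. □

## D Random Codebooks

Here constants depend on $V$ and $\theta$. Put $\gamma=\theta^2(V-1)$, so $G_{jj}=\gamma$ and $T\asymp\sqrt H$. Hoeffding's inequality gives, with probability tending to one,
$$\max_{j\ne k}|G_{jk}|\le CT/\sqrt L.\tag{28}$$
This implies (3) with $\sigma=\gamma$ for large $L$.

Let $A_j(z)$ count the agreements between $z$ and $c_j$. Then
$$s_j=\theta(VA_j-L)/\sqrt L,\qquad\pi_\rho(j\mid z)\propto e^{\beta_\rho A_j(z)},\qquad\beta_\rho=\log\Big(1+\frac{V\theta\rho}{1-\theta\rho}\Big)\ge c\rho.\tag{29}$$

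### D.1 Proof of Theorem 6(a)

**The grid.** Put $\tau_c=\sqrt{2H/\gamma}$ and $\omega=C_2\sqrt{\log L}$, with $C_2$ large. Then $\omega=o(\tau_c)$. Take $\tau_1=\tau_c-\omega$, followed by $\lceil2\omega T\log^{3/2}L\rceil$ equal steps of size $\Delta$ to $\tau_n=\tau_c+\omega\le2T$. Finish with one step to $\rho_R=1$. This uses $O(\sqrt H\log^2L)$ rounds.

Set $\eta=T^3/\sqrt L+\log^{-3/2}L$, so $T\Delta\le\eta\to0$. For the claim about $\Gamma$, take $\lambda=\eta^{1/4}$. Under the stronger hypothesis on $H$, we have $\eta\log L\to0$ and take $\lambda=(\eta\log L)^{1/4}$. In both cases, $\lambda\to0$ and $\lambda/\eta\to\infty$.

**Initial scores.** Over the codebook and $W_0$, the counts $A_j(W_0)$ are independent $\operatorname{Bin}(L,1/V)$ variables. Since $T^3=o(\sqrt L)$, Bernstein's inequality gives
$$\mathbb P(s_j\ge y)\le2e^{-y^2/(2\gamma)}\qquad(0\le y=O(T)).\tag{30}$$
Relabel so that the initial scores decrease, and put $d_j=s_1(0)-s_j(0)$. With probability tending to one, $W_0$ is regular, (28) holds, and:

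1. $s_1(0)\ge\gamma\tau_c-1$.
2. At most a fraction $L^{-2}$ of the labels have $s_j(0)>\gamma\omega/2$.
3. $Td_2\ge\lambda$ and $\sum_je^{-C_3Td_j}\le1/\lambda$, for a constant $C_3$.

For item 1, the standardized binomial tail at $x\to\infty$ is asymptotic to the normal tail when $x=o(L^{1/6})$ (Feller, 1968, VII.6). At $x=\sqrt{2H}-\gamma^{-1/2}$, this tail multiplied by $M$ diverges. Item 2 follows from (30) and Markov's inequality.

For item 3, put $\Lambda(t)=-\log\mathbb P(\operatorname{Bin}(L,1/V)\ge t)$. For $0\le t\le L/V+O(T\sqrt L)$, successive binomial masses have ratio
$$\frac{L-t}{(t+1)(V-1)}\ge1-CT/\sqrt L.$$
Summing the next $\lfloor\sqrt L/T\rfloor$ masses gives $\Lambda(t+1)-\Lambda(t)\le CT/\sqrt L$ in this range.

Represent the ordered counts as $A_j=\max\{t:\Lambda(t)\le Y_j\}$, where $Y_1>\dots>Y_M$ are the order statistics of independent standard exponentials. For regular $W_0$,
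$$Y_1-Y_j\le\Lambda(A_1+1)-\Lambda(A_j)\le CTd_j+CT/\sqrt L.$$
The spacings $Y_j-Y_{j+1}$ are independent exponentials of rate $j$. Thus $Y_1-Y_2$ is standard exponential, and
$$\mathbb E\sum_je^{-2(Y_1-Y_j)}=\sum_j\frac2{j(j+1)}\le2.$$
Item 3 follows by Markov's inequality.

**The initial leader stays ahead.** Condition on a codebook and $W_0$ with these properties. The label $K_0$ is uniform. By items 1 and 2, $d_{K_0}\ge\gamma\tau_1+1$ except with probability $L^{-2}$. Condition on such a $K_0$, which differs from $1$.

For $j\ge2$, define
$$\tilde d_j=d_j-\gamma\tau_1\mathbf 1\{j=K_0\},\qquad U_j(r)=\sum_{1\le t<r}\big(\mathbf 1\{K_t=1\}-\mathbf 1\{K_t=j\}\big).$$
Then $\lambda/T\le\tilde d_j\le2BT$. On the event of Lemma 7, (20) and (28) give, for $1\le r\le n$,
$$s_1(r)-s_j(r)=\tilde d_j+\gamma\Delta U_j(r)+N_1(r)-N_j(r)+O(\eta/T).$$
The last term is smaller than $\tilde d_j/8$ in absolute value for large $L$.

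Stop at the first $r\ge1$ at which this gap is below $\tilde d_j/2$. At that time, $|N_1|$, $|N_j|$ or $-\gamma\Delta U_j$ must be at least $\tilde d_j/8$. By (21), each of the first two events has probability at most $2e^{-c(T\tilde d_j)^2/\eta}$.

Before stopping, (29) and $\tau_r\ge\tau_c/2$ give $\pi_r(j)\le e^{-x}\pi_r(1)$ with $x=cT\tilde d_j$. Hence
$$\pi_r(1)(e^{-x}-1)+\pi_r(j)(e^x-1)\le0,$$
so the stopped process $e^{-xU_j}$ is a supermartingale. By its maximal inequality, the third event has probability at most $e^{-x\tilde d_j/(8\gamma\Delta)}\le e^{-c(T\tilde d_j)^2/\eta}$.

For $y\ge\lambda$ and large $L$, we have $cy^2/\eta\ge c\lambda^2/(2\eta)+C_3y$. Sum over $j$ using item 3. Given the codebook and $W_0$, label $1$ is then the unique maximizer of $s_j(n)$ except with probability
$$\chi=2L^{-2}+C\lambda^{-1}e^{-c\lambda^2/\eta}.\tag{31}$$
The first choice of $\lambda$ gives $\chi=o(1)$, and the second gives $\chi=O(L^{-2})$.

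**The leader is the final label.** Now average over the codebook as well. The pair $(K_n,W_n)$ has the law of $(K,Z_{\rho_n})$. The score of $K$ has mean $\gamma\tau_n$. By Hoeffding's inequality, it exceeds $y=\gamma(\tau_c+\omega/2)$ except with probability $L^{-3}$.

The other codewords are independent of $Z_{\rho_n}$. By (30), one of their scores reaches $y$ with probability at most $2Me^{-y^2/(2\gamma)}\le2e^{-\gamma\omega^2/8}\le L^{-3}$. Thus $K_n$ maximizes the score except with probability $2L^{-3}$. For codebooks satisfying (28), we also have $\mathbb P(K_R\ne K_n)\le L^{-10}$.

It follows that $\zeta(W_0)$, multiplied by the indicator of the initial event above, has mean at most $\chi+3L^{-3}$. That event has probability tending to one, so $\Gamma\to1$. Under the stronger hypothesis, $\mathbb E\min\{1,L\zeta(W_0)\}\to0$, and (6) completes the proof. □

### D.2 Proof of Theorem 6(b)

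By (7), it suffices to show that $\Gamma\to0$. When $H/L^{1/3}\to\infty$, this follows from Theorem 4. For the bound on rounds, we show that, uniformly in $\rho$,
$$\mathbb Ev(\rho)\le C\log H/\sqrt H,\tag{32}$$
where expectations now include the codebook. Proposition 5 then gives $\mathbb E\Gamma\le e^{-H}+CR\log H/\sqrt H\to0$.

Write $\pi_j=\pi_\rho(j\mid Z_\rho)$ and $\pi_*=\max_j\pi_j$. Splitting according to whether $K$ is a fixed maximizer gives $\mathbb Ev\le2\mathbb E[\pi_*(1-\pi_*)]$. Moreover,
$$\mathbb E[\pi_*(1-\pi_*)]\le\frac1H+\mathbb E\big[(1-\pi_K)\mathbf 1\{\pi_K\ge1/H\}\big]\le\frac2H+\mathbb P\Big(\frac1H\le\pi_K\le1-\frac1H\Big).$$
It remains to bound the last probability.

Suppose first that $\tau^2\le H/(2B^3)$. Convexity of $1/t$ gives
$$\mathbb E\pi_K\le\frac1M\,\mathbb E\max_{j,k}\sum_z\frac{q_{\rho,k}(z)^2}{q_{\rho,j}(z)}\le\frac{e^{B^3\tau^2}}{M}\le e^{-H/2}.$$
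The probability is therefore at most $He^{-H/2}$.

Suppose instead that $\tau^2>H/(2B^3)$. Given $K$, the count $A_K$ is binomial with success probability $\theta\rho+(1-\theta\rho)/V$, which is bounded away from zero and one. Its point masses are at most $C/\sqrt L$, and it is independent of the other counts. Given those counts, (29) confines the event to an interval of values of $A_K$ of length at most $2\log H/\beta_\rho$. Its probability is at most $C\log H/\tau\le C\log H/\sqrt H$. This proves (32). □
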